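# Harmonizing SAA and DRO with One Separating Hyperplane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harmonizing optimization (HO) minimizes a weighted sum of a sample average and a worst-case expectation over a moment-based ambiguity set. Theorem 1 of Jin et al. (2025) states that HO is equivalent to a finite conic program. The existing proof dualizes an infinite-dimensional moment problem and then dualizes a family of conic subproblems. We replace both stages with a single separating hyperplane in finite dimension, whose coefficients describe a worst-case distribution. The proof invokes no duality theorem for optimization problems and needs no Slater condition. We also give a short proof that HO is asymptotically optimal, and we correct the limit law reported for its optimal value.

*Key words:* distributionally robust optimization; sample average approximation; conic reformulation

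## 1. Introduction

A decision-maker who does not know the distribution of a random parameter may still have samples of it and some knowledge of its moments. Sample average approximation (SAA) uses the samples (Shapiro et al. 2021), and moment-based distributionally robust optimization (DRO) uses the moments (Delage and Ye 2010, Wiesemann et al. 2014). Jin et al. (2025) minimize a convex combination of the two objectives and call the result *harmonizing optimization (HO)*. Tsang and Shehadeh (2024) study such combinations for general ambiguity sets.

HO can be solved because it is equivalent to a finite conic program. This is Theorem 1 of Jin et al. (2025), the only theorem of that paper. They deduce it from Theorem 1 of Wiesemann et al. (2014), which contains all of the difficulty. The proof there has three stages. It dualizes a problem over measures by semi-infinite duality theory (Shapiro 2001). It then partitions the support and convexifies the resulting constraints. Finally, it applies conic duality to each constraint.

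We start from the conic program instead. If the program has no solution of cost below $t$, then a certain point lies outside a convex cone. A hyperplane separating the two yields an admissible distribution with expected loss at least $t$. Our contributions are the following.

(i) We prove the reformulation from two elementary facts: a point outside a convex set can be weakly separated from it, and a closed convex cone equals its bidual. The same argument produces a finitely supported worst-case distribution and dispenses with the strict feasibility hypothesis of the original theorem.

(ii) We make the statement precise. Its nesting condition must be read as in Wiesemann et al. (2014), from whom it is taken, and its minimum over the multipliers must be read as an infimum. Examples show that the statement is false otherwise.

(iii) We prove the asymptotic optimality of HO (Jin et al. 2025, Proposition 7) from one two-sided inequality. The limit law in their Proposition 8 omits a bias term, and we prove a corrected version. Their finite-sample Proposition 6 is false as stated, and we offer no replacement for it.

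Our proof is related to earlier work in three ways. *First*, the idea of reading the variables of a finite program as masses and first moments appears in Han et al. (2015), Hanasusanto et al. (2015), and Zhen et al. (2025). The last is closest in spirit, since it also avoids semi-infinite duality. It treats more general losses and moment constraints, using conjugates, perspective functions, and strong duality for finite convex programs. We need none of these. Other recent treatments pass through the semi-infinite dual under interior-point conditions (Kuhn et al. 2025, Tian and Zeng 2026). *Second*, our separation step follows the textbook pattern for proving conic duality (Ben-Tal and Nemirovski 2001). The saving comes from applying it once, to all multipliers together. *Third*, the observation that only the boundaries of the confidence sets matter is due to Wiesemann et al. (2014). They use it to convexify dual constraints, and we use it to place atoms.

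Section 2 recalls the SAA and DRO models. Section 3 states the results on HO, with the main theorem and its complete proof in Section 3.3. Section 4 gives the examples, and Section 5 concludes. The asymptotic results, which the main proof does not use, are proved in the Appendix.

## 2. Existing Models

Write $[N]=\{1,\dots,N\}$. Let $\mathcal X\subseteq\mathbb R^n$ be nonempty, convex, and compact. Let $\xi\in\mathbb R^m$ have distribution $\mathbb P$, and let $f(x,\xi)$ be an integrable loss. Given independent samples $\tilde\xi_1,\dots,\tilde\xi_N$ from $\mathbb P$, the true and SAA objectives are
$$
F(x)=\mathbb E_{\mathbb P}[f(x,\xi)],\qquad F_N(x)=\frac1N\sum_{j\in[N]}f(x,\tilde\xi_j).
$$
Their infima over $\mathcal X$ are $V^*$ and $V_N$. We assume that $V^*$ is finite, and we write $\mathcal X^*$ for the set of minimizers of $F$.

The DRO model uses an auxiliary vector $u\in\mathbb R^h$ and confidence sets
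$$
\mathcal C_i=\{(\xi,u)\mid c_i-\mathbf C_i\xi-\mathbf D_iu\in\mathcal K_i\},\qquad i\in[I],
$$
where $\mathcal K_i$ is a proper cone with dual cone $\mathcal K_i^*$. Given $b\in\mathbb R^s$ and bounds $0\le\underline p_i\le\overline p_i\le1$, the ambiguity set is the following family of distributions of $(\xi,u)$:
$$
\mathcal D=\big\{\mathbb Q\ \big|\ \mathbb E_{\mathbb Q}[\mathbf A\xi+\mathbf Bu]=b,\ \ \mathbb Q(\mathcal C_i)\in[\underline p_i,\overline p_i]\ \ \forall i\in[I]\big\}.
$$
The DRO objective is
$$
R(x)=\sup_{\mathbb Q\in\mathcal D}\mathbb E_{\mathbb Q}[f(x,\xi)].
$$

## 3. Harmonizing Optimization

### 3.1. Introduction of HO

For a weight $\lambda\in[0,1]$, the HO model is
$$
\Gamma(\lambda)=\inf_{x\in\mathcal X}F_\lambda(x),\qquad F_\lambda=(1-\lambda)F_N+\lambda R. \tag{HO}
$$

### 3.2. Asymptotic Optimality

In this subsection, $\lambda=C/\sqrt N$ for a constant $C>0$ and $N\ge C^2$. As in Jin et al. (2025), $R$ is finite and $\mathbb P$ is the $\xi$-marginal of a member of $\mathcal D$. In particular, $R\ge F$.

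**Proposition 1** (Jin et al. 2025, Proposition 7). *If $F_N\to F$ uniformly on $\mathcal X$ almost surely, then $\Gamma(\lambda)\to V^*$ almost surely.*

To describe the error, let $\Delta$ be the largest lower semicontinuous function on $\mathcal X$ that does not exceed $R-F$. Thus $\Delta=R-F$ whenever $R$ and $F$ are continuous.

**Proposition 2.** *Suppose that $\mathbb E[f(x,\xi)^2]<\infty$ for $x\in\mathcal X$. Suppose also that, almost surely, $|f(x,\xi)-f(x',\xi)|\le W(\xi)\|x-x'\|$ for all $x,x'\in\mathcal X$, where $\mathbb E[W(\xi)^2]<\infty$. Let $Y$ be the continuous centered Gaussian process on $\mathcal X$ with the covariance of $f(\cdot,\xi)$. Then*
$$
\Gamma(\lambda)=\inf_{x\in\mathcal X^*}F_\lambda(x)+O_p(N^{-1/2}),\qquad
\sqrt N\,(\Gamma(\lambda)-V^*)\xrightarrow{d}\min_{x\in\mathcal X^*}\{Y(x)+C\Delta(x)\}.
$$

Proposition 8 of Jin et al. (2025) states this limit without $C\Delta$. Example 4 shows that the term cannot be dropped. Tsang and Shehadeh (2024) prove related consistency and limit theorems, and Blanchet and Shapiro (2023) find a similar shift in distance-based DRO.

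### 3.3. Equivalent Reformulation

As in Wiesemann et al. (2014), the confidence sets are nonempty subsets of $\mathcal C_I$, and
$$
\mathcal A_i=\{j\in[I]\mid\mathcal C_i\subseteq\mathcal C_j\}.
$$
Jin et al. (2025) take the following four conditions from that paper.

(i) The set $\mathcal C_I$ is bounded, and $\underline p_I=\overline p_I=1$.

(ii) Some $\mathbb Q\in\mathcal D$ satisfies $\underline p_i<\mathbb Q(\mathcal C_i)<\overline p_i$ for all $i$ with $\underline p_i<\overline p_i$.

(iii) The loss is $f(x,\xi)=\max_{k\in[K]}\{\alpha_k(x)^\top\xi+\beta_k(x)\}$, with $\alpha_k$ and $\beta_k$ affine.

(iv) For $i\ne j$, either $\mathcal C_i$ and $\mathcal C_j$ are disjoint, or one is strictly included in the other.

Strict inclusion means inclusion in the interior. Jin et al. (2025) print it as $\subsetneq$, but Example 1 shows that proper inclusion is not enough. From (ii), we use only that $\mathcal D\neq\emptyset$.

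**Theorem 1.** *Suppose that $\mathcal D\ne\emptyset$ and that (i), (iii), and (iv) hold. Then (HO) is equivalent to*
$$
\begin{aligned}
\inf_{x\in\mathcal X;\,w,\pi,\kappa,\tau,\theta}\quad&\frac{1-\lambda}{N}\sum_{j\in[N]}w_j+\lambda\Big(b^\top\pi+\sum_{i\in[I]}(\overline p_i\kappa_i-\underline p_i\tau_i)\Big)\\
\text{s.t.}\quad&w_j\ge\alpha_k(x)^\top\tilde\xi_j+\beta_k(x)&&\forall j\in[N],\,k\in[K],\\
&c_i^\top\theta_{ik}+\beta_k(x)\le\sum_{j\in\mathcal A_i}(\kappa_j-\tau_j)&&\forall i\in[I],\,k\in[K],\\
&\mathbf C_i^\top\theta_{ik}+\mathbf A^\top\pi=\alpha_k(x),\quad\mathbf D_i^\top\theta_{ik}+\mathbf B^\top\pi=0&&\forall i\in[I],\,k\in[K],\\
&\pi\in\mathbb R^s,\quad\kappa,\tau\in\mathbb R^I_+,\quad\theta_{ik}\in\mathcal K_i^*&&\forall i\in[I],\,k\in[K].
\end{aligned}\tag{H1}
$$
*More precisely, for every $x\in\mathcal X$, the infimum over the remaining variables equals $F_\lambda(x)$. Moreover, $R(x)$ is attained by a distribution with at most $2IK$ atoms.*

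The proof uses two facts about Euclidean space (Rockafellar 1970, Theorems 11.3 and 14.1).

- If a point $e$ lies outside a nonempty convex set $\mathcal V$, then some nonzero linear form $L$ satisfies $L\le L(e)$ on $\mathcal V$. The set need not be closed.
- Every closed convex cone $\mathcal K$ satisfies $\mathcal K^{**}=\mathcal K$.

**Proof.** Fix $x$, and write
$$
z=(\xi,u),\quad G=[\mathbf A\ \ \mathbf B],\quad M_i=[\mathbf C_i\ \ \mathbf D_i],\quad a_k=(\alpha_k(x),0),\quad\beta_k=\beta_k(x).
$$
A *multiplier* is a tuple $\mu=(\pi,\kappa,\tau,\theta)$ satisfying the last line of (H1). Define the linear maps
$$
g_{ik}(\mu)=M_i^\top\theta_{ik}+G^\top\pi,\qquad
d_{ik}(\mu)=\sum_{j\in\mathcal A_i}(\kappa_j-\tau_j)-c_i^\top\theta_{ik},\qquad
v(\mu)=b^\top\pi+\sum_j(\overline p_j\kappa_j-\underline p_j\tau_j).
$$
Call $\mu$ *feasible* if $a_k=g_{ik}(\mu)$ and $\beta_k\le d_{ik}(\mu)$ for all $i,k$. Let $U$ be the infimum of $v$ over feasible multipliers, with $\inf\emptyset=+\infty$. In (H1), the choice $w_j=f(x,\tilde\xi_j)$ is optimal, so the task is to show that $U=R(x)$. Note that $R(x)$ is finite, because $\mathcal D\neq\emptyset$ and $\mathcal C_I$ is bounded.

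*Step 1: $R(x)\le U$.* Let $\mu$ be feasible. For $z\in\mathcal C_i$ we have $\theta_{ik}^\top M_iz\le\theta_{ik}^\top c_i$, and hence
$$
a_k^\top z+\beta_k\le\pi^\top Gz+\sum_{j\in\mathcal A_i}(\kappa_j-\tau_j). \tag{1}
$$
By (iv), each $z\in\mathcal C_I$ lies in a smallest confidence set $\mathcal C_i$. For that $i$, we have $\mathcal A_i=\{j\mid z\in\mathcal C_j\}$. Maximizing (1) over $k$ and integrating against any $\mathbb Q\in\mathcal D$ gives
$$
\mathbb E_{\mathbb Q}[f(x,\xi)]\le\pi^\top b+\sum_j(\kappa_j-\tau_j)\,\mathbb Q(\mathcal C_j)\le v(\mu).
$$

*Step 2: the hyperplane.* Take any real $t\le U$. The point $e=((a_k,\beta_k)_{i,k},t)$ lies outside
$$
\mathcal V=\Big\{\big((a'_{ik},\beta'_{ik})_{i,k},t'\big)\ \Big|\ \text{some multiplier }\mu\text{ has }t'>v(\mu)\text{ and }a'_{ik}=g_{ik}(\mu),\ \beta'_{ik}\le d_{ik}(\mu)\ \ \forall i,k\Big\}.
$$
This set is nonempty and convex. So there is a nonzero linear form
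$$
L=\sum_{i,k}\big(y_{ik}^\top a'_{ik}+q_{ik}\beta'_{ik}\big)-q_0t'
$$
with $L\le L(e)$ on $\mathcal V$. Since $\mathcal V$ is invariant under positive scaling, $L\le0\le L(e)$ on $\mathcal V$. Since $\beta'_{ik}$ can be lowered and $t'$ raised without bound, $q_{ik}\ge0$ and $q_0\ge0$.

Put $r_j=\sum_{i:\,j\in\mathcal A_i}\sum_kq_{ik}$. For any multiplier $\mu$, take $a'_{ik}=g_{ik}(\mu)$ and $\beta'_{ik}=d_{ik}(\mu)$, and let $t'\downarrow v(\mu)$. The inequality $L\le0$ becomes
$$
\sum_{i,k}\theta_{ik}^\top(M_iy_{ik}-q_{ik}c_i)+\pi^\top\Big(G\sum_{i,k}y_{ik}-q_0b\Big)+\sum_j\kappa_j(r_j-q_0\overline p_j)+\sum_j\tau_j(q_0\underline p_j-r_j)\le0.
$$
Vary one block of $\mu$ at a time, keeping the others at zero. Using $\mathcal K_i^{**}=\mathcal K_i$, we obtain
$$
q_{ik}c_i-M_iy_{ik}\in\mathcal K_i,\qquad G\sum_{i,k}y_{ik}=q_0b,\qquad q_0\underline p_j\le r_j\le q_0\overline p_j. \tag{2}
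$$

*Step 3: the distribution.* We first check that $y_{ik}=q_{ik}z_{ik}$ for some $z_{ik}\in\mathcal C_i$. If $q_{ik}>0$, this is the first relation in (2). If $q_{ik}=0$, that relation gives $\mathcal C_i+\mathbb R_+y_{ik}\subseteq\mathcal C_i$. As $\mathcal C_i$ is nonempty and bounded, $y_{ik}=0$, and any $z_{ik}\in\mathcal C_i$ will do.

By (2) and (i), $\sum_{i,k}q_{ik}=r_I=q_0$. Thus $q_0=0$ would force $L=0$, and we may rescale so that $q_0=1$.

A line through $z_{ik}$ meets $\mathcal C_i$ in a compact segment, possibly a single point. Let $\mathbb Q_{ik}$ be the distribution on the endpoints of this segment with mean $z_{ik}$. The endpoints are boundary points of $\mathcal C_i$. They lie in every $\mathcal C_j$ with $j\in\mathcal A_i$. They lie in no other $\mathcal C_j$, since by (iv) any other confidence set misses $\mathcal C_i$ or lies in its interior. Therefore $\mathbb Q=\sum_{i,k}q_{ik}\mathbb Q_{ik}$ satisfies
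$$
\mathbb Q(\mathcal C_j)=r_j,\qquad\mathbb E_{\mathbb Q}[z]=\sum_{i,k}y_{ik},
$$
and (2) shows that $\mathbb Q\in\mathcal D$. Finally,
$$
R(x)\ge\mathbb E_{\mathbb Q}[f(x,\xi)]\ge\sum_{i,k}q_{ik}\big(a_k^\top z_{ik}+\beta_k\big)=L(e)+t\ge t.
$$
This holds for every real $t\le U$, so $U=R(x)$. For $t=U$, the distribution $\mathbb Q$ attains $R(x)$. ∎

**Remark 1.** Under (ii), the proof also covers nonempty bounded confidence sets that are not contained in $\mathcal C_I$. We still have $q_0>0$, because $q_{ik}\le r_i\le q_0\overline p_i$. It remains to see that the measure $\mathbb Q$ in Step 3 has no mass outside $\mathcal C_I$. If $\mathcal C_j\supseteq\mathcal C_I$, then $\mathbb Q(\mathcal C_j)\le1=\mathbb Q(\mathcal C_I)$. If $\mathcal C_j\cap\mathcal C_I=\emptyset$, then (ii) forces $\overline p_j=0$.

## 4. Examples

Examples 1–3 show that the conventions of Section 3.3 cannot be dropped. Example 4 concerns the statistical claims of Jin et al. (2025). In all four, there is no auxiliary vector and $f$ does not depend on $x$. There is no moment constraint unless one is stated.

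**Example 1 (proper inclusion is not enough).** Let $f=\xi$, $\mathcal C_2=[0,1]$, and $\mathcal C_1=[\tfrac12,1]$, with probabilities fixed at $1$ and $\tfrac12$, respectively. Then $R=\tfrac34$. Applying (1) with $i=2$ and $i=1$ at $\xi=1$ gives $\kappa_2-\tau_2\ge1$ and $(\kappa_1-\tau_1)+(\kappa_2-\tau_2)\ge1$. The average of the two left sides is $v(\mu)$, so $U\ge1>R$. For methods that allow weakly nested sets, see Bertsimas et al. (2026).

**Example 2 (empty or unbounded confidence sets).** Let $f=\xi$ and $\mathcal C_2=[0,1]$, and give $\mathcal C_1$ probability zero. Then $R=1$. If $\mathcal C_1=[2,\infty)$, no multiplier satisfies (1) on $\mathcal C_1$. If $\mathcal C_1=\{\xi\mid-1-0\cdot\xi\ge0\}=\emptyset$, the equality constraint for $i=1$ reads $0=1$. In both cases, (H1) is infeasible.

**Example 3 (the infimum need not be attained).** Let $I=1$, let $\mathcal C_1$ be the closed unit disk, require $\mathbb E[\xi_1]=1$, and take $f=\xi_2$. Conditions (i)–(iv) hold. The only member of $\mathcal D$ is the point mass at $(1,0)$, so $R=0$. By (1), every feasible multiplier has
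$$
v(\mu)=\pi+\kappa_1-\tau_1\ge\pi+\sqrt{1+\pi^2}>0.
$$
Theorem 1 gives $U=0$, but no optimal multiplier exists.

**Example 4 (bias and coverage).** Let $\mathcal D$ consist of all distributions on $[0,1]$, let $\mathbb P$ be uniform, and take $f=\xi$. Then $R=1$ and $V^*=\tfrac12$, so
$$
\sqrt N\,(\Gamma(\lambda)-V^*)=(1-\lambda)\sqrt N\,(F_N-\tfrac12)+\tfrac C2.
$$
The limit is normal with mean $C/2$, whereas Proposition 8 of Jin et al. (2025) gives mean zero.

In the same example, the empirical distribution $\mathbb P_0$ always belongs to $\mathcal D$. For $\lambda<1$, every mixture $(1-\lambda)\mathbb P_0+\lambda\mathbb Q$ has atoms and so differs from $\mathbb P$. This contradicts their Proposition 6, which asserts that for $\lambda=1-\beta$ these mixtures include $\mathbb P$ with probability at least $1-\beta$, where $\beta\in(0,1)$ for large $N$.

## 5. Conclusion

The conic reformulation of HO follows from one separation in finite dimension. The coefficients of the hyperplane are masses and first moments, and moving each mass to the ends of a chord turns them into a worst-case distribution (Theorem 1). Boundedness of the support rules out a degenerate hyperplane, so no Slater condition is needed. With weight $C/\sqrt N$, HO is asymptotically optimal (Proposition 1), although its optimal value generally carries a bias of the same order as the sampling error (Proposition 2).

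## Appendix A. Supplement to Section 3

### A.1. Proof of Proposition 1

Since $R\ge F\ge V^*$, every $x\in\mathcal X$ satisfies
$$
(1-\lambda)V_N+\lambda V^*\le\Gamma(\lambda)\le(1-\lambda)F_N(x)+\lambda R(x).
$$
On the event that $F_N\to F$ uniformly, the left side tends to $V^*$ and the right side tends to $F(x)$. Taking the infimum over $x$ gives the result. ∎

### A.2. Proof of Proposition 2

The argument follows the approach of Shapiro (1991) to SAA. We work in the space of continuous functions on $\mathcal X$ with the supremum norm, and we use two standard results.

- Under the moment and Lipschitz assumptions of the proposition, $\sqrt N(F_N-F)\xrightarrow{d}Y$ in this space (Jain and Marcus 1975; van der Vaart 1998, Example 19.7).
- If $Z_N\xrightarrow{d}Y$, and $\Phi_N(g_N)\to\Phi(g)$ whenever $g_N\to g$, then $\Phi_N(Z_N)\xrightarrow{d}\Phi(Y)$ (van der Vaart 1998, Theorem 18.11).

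Put $Z_N=(1-\lambda)\sqrt N(F_N-F)$. Then $Z_N\xrightarrow{d}Y$, and
$$
\sqrt N(F_\lambda-V^*)=\sqrt N(F-V^*)+Z_N+C(R-F). \tag{3}
$$
The function $F$ is Lipschitz, so $\mathcal X^*$ is nonempty and compact. Fix $x^*\in\mathcal X^*$. The right side of (3) is at least $-\|Z_N\|$ everywhere, and it is at most $\|Z_N\|+C(R-F)(x^*)$ at $x^*$. Hence
$$
0\le\sqrt N\Big(\inf_{\mathcal X^*}F_\lambda-\Gamma(\lambda)\Big)\le2\|Z_N\|+C(R-F)(x^*)=O_p(1),
$$
which is the first claim.

For the second claim, define
$$
\Phi_N(g)=\min_{\mathcal X}\big\{\sqrt N(F-V^*)+g+C\Delta\big\},\qquad\Phi(g)=\min_{\mathcal X^*}\{g+C\Delta\}.
$$
Replacing $R-F$ with $\Delta$ does not change the infimum of the right side of (3), because its other terms are continuous. Thus $\sqrt N(\Gamma(\lambda)-V^*)=\Phi_N(Z_N)$.

Restricting the minimum to $\mathcal X^*$ shows that $\Phi_N(g)\le\Phi(g)$. If $x_N$ attains $\Phi_N(g)$, then $\Delta\ge0$ gives $\sqrt N(F(x_N)-V^*)\le\Phi(g)+\|g\|$. So every cluster point of $(x_N)$ lies in $\mathcal X^*$. By compactness and lower semicontinuity,
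$$
\liminf_N\Phi_N(g)\ge\liminf_N\,(g+C\Delta)(x_N)\ge\Phi(g).
$$
Therefore $\Phi_N(g)\to\Phi(g)$. Each $\Phi_N$ is 1-Lipschitz, so $\Phi_N(g_N)\to\Phi(g)$ whenever $g_N\to g$. It follows that $\Phi_N(Z_N)\xrightarrow{d}\Phi(Y)$. ∎
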